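\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\Sym{\mathcal{S}}
\def\Var{\mathrm{Var}}
\def\tr{\operatorname{tr}}
\def\Re{\operatorname{Re}}
\allowdisplaybreaks

\title{When Is Exact Imitation Possible in Conditional Sampling?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional sampler receives a known likelihood $\ell$ and $n$ i.i.d.\ samples from an unknown prior, and tries to produce samples from the posterior. Cui and Liu reduced the bias in this problem to $\mathcal{O}(n^{-k})$ for every $k$, and showed that it cannot be zero over the Bernoulli priors. We ask when a fixed number of training samples can give zero bias, and we answer this for centered Gaussian priors on $\R^d$ with completely unknown covariance. For any bounded likelihood, exact sampling is possible if and only if an explicit ratio $\Gamma(\ell)$ of log characteristic functions is finite. In that case $\Gamma(\ell)$ is the optimal asymptotic number of prior samples per posterior sample. For $m$ linear measurements $y^*$ with standard Gaussian noise, the number of prior samples needed for $M$ exact and independent posterior samples is
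\[
m+M\gamma(\|y^*\|^2)+\mathcal{O}(1),
\]
where the error is bounded by an absolute constant. The function $\gamma$ is explicit, equals $1$ on $[0,1]$, and grows like $0.311\,r$. For every $r>1$ it strictly exceeds the Fisher information ratio of the scalar model. Each output of our sampler is a linear combination of the training samples.
\end{abstract}

\section{Introduction}

Many inverse problems come with an accurate model of the measurement, while the signal is known only through examples. One is given a likelihood $\ell(x)=P_{Y|X}(y^*|x)$ and a dataset $D=(X_1,\dots,X_n)$ of i.i.d.\ samples from an unknown prior $\pi$. The task is to generate $\hat X$ from the posterior $f(\pi)(dx)\propto\ell(x)\pi(dx)$.

Cui and Liu \cite{cui} study how well the law of $\hat X$, averaged over $D$, can \emph{imitate} $f(\pi)$. Without conditioning this is trivial, since one can return $X_1$. With conditioning, and for likelihoods bounded above and below, they construct a signed mixture with bias $\mathcal{O}(n^{-k})$ and variance $\mathcal{O}(n^{-1})$. Their reason for aiming at small bias is an example in which zero bias is impossible. Under a $\mathrm{Bern}(q)$ prior, every output probability is a polynomial in $q$, and the posterior probability is not.

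This argument needs a line segment of priors. It does not apply to the most familiar model for inpainting, deblurring and data assimilation, a Gaussian prior with unknown covariance. The posterior is a nonlinear function of that covariance, and substituting the sample covariance creates a bias. It is not clear, however, that every method must have one. We therefore ask:

\textit{For which likelihoods can a fixed number of samples from an unknown Gaussian prior be turned into exact posterior samples, and how many are needed?}

\medskip
\noindent\textbf{Contribution.} Let $N^*(\ell,M)$ be the least $n$ for which one sampler, given $n$ samples from any nondegenerate centered Gaussian prior on $\R^d$, returns $M$ samples with joint law exactly $f(\pi)^{\otimes M}$.
\begin{itemize}
\item \textbf{Characterization and optimal rate.} We define a number $\Gamma(\ell)\in(0,\infty]$ from the marginal likelihood at \emph{complex} precision matrices. We prove that $N^*(\ell,M)$ is finite exactly when $\Gamma(\ell)$ is finite, and that $N^*(\ell,M)/M\to\Gamma(\ell)$ (Theorem~\ref{thm:general}). When $\Gamma(\ell)<\infty$ we obtain a true probability distribution with bias zero and variance $\mathcal{O}(n^{-1})$.
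\item \textbf{Sharp sample complexity for noisy linear measurements.} For $Y=HX+\xi$ with $\xi\sim\N(0,I_m)$, we determine $N^*$ up to an additive absolute constant, uniformly in $d,m,M,H$ and $y^*$ (Theorem~\ref{thm:linear}). The answer does not depend on $d$. If $\|y^*\|\le1$ and $m<d$, it is exactly $m+M$. Algorithm~\ref{alg} attains the upper bounds.
\end{itemize}
The prior mean must be known. If it is also unknown, then no nonconstant bounded likelihood admits an exact sampler (Proposition~\ref{prop:mean}).

\begin{algorithm}[ht]
\caption{Exact posterior sampling under an unknown Gaussian covariance}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $\mathbf X\in\R^{n\times d}$ with rows $X_i^\top$, matrix $H\in\R^{m\times d}$, observation $y^*$, and an integer $M$, where $n$ is at least one of the upper bounds in Theorem~\ref{thm:linear}
\ENSURE An $M\times d$ matrix whose rows are i.i.d.\ from the posterior
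\STATE Set $r=\|y^*\|^2$, $n'=n-m+1$ and $\nu=(n'-M)/2$. Apply an orthogonal map to $(H,y^*)$ so that $y^*=\sqrt r\,e_1$. Let $h_1^\top,\dots,h_m^\top$ be the rows of $H$
\STATE Form $\mathbf Y=(h_j^\top X_i+\xi_{ij})_{i\le n,\,2\le j\le m}$ with $\xi_{ij}$ i.i.d.\ $\N(0,1)$
\STATE Using only $\mathbf Y$, choose $O_1\in\R^{n'\times n}$ with orthonormal rows and $O_1\mathbf Y=0$. Set $u=O_1\mathbf Xh_1$
\STATE Define $c_j$ and $g$ by
\[
\sum_{j\ge0}c_jx^j=(1-x)^{-n'/2}e^{-Mrx/2},\qquad g(t)=\sum_{j\ge0}\frac{c_j\,t^{\nu+j-1}}{\nu(\nu+1)\cdots(\nu+j-1)}
\]
\STATE Draw $\hat u\in\R^M$ from the density proportional to $e^{\sqrt r\sum_j\hat u_j}\,g\big(\tfrac12\|u\|^2-\tfrac12\|\hat u\|^2\big)$ on $\{\|\hat u\|<\|u\|\}$
\STATE Using only $(u,\hat u)$, choose $O_2\in\R^{M\times n'}$ with orthonormal rows and $O_2u=\hat u$
\STATE Return $O_2O_1\mathbf X$
\end{algorithmic}
\end{algorithm}

\section{Related work}

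\textbf{Debiasing and Selection.} The guarantee of \cite{cui} holds for arbitrary priors. Its constant depends on $\sup\ell/\inf\ell$, which is typically exponential in the number of measurements and is infinite for Gaussian noise on $\R^d$. Block and Polyanskiy \cite{block} study rules that return one of the $n$ training points. Under a bounded density ratio, the exact minimax error of such rules was recently found in \cite{shin,kurennoy}. It decays geometrically and is positive for every $n$. We assume much more about the prior than these works do, and in return the error is zero at a sample size linear in $m$ and $\|y^*\|^2$.

\medskip\noindent
\textbf{Exact Simulation.} Rejection sampling and Bernoulli factories \cite{nacu} achieve exactness by using an unbounded random number of inputs. Vence-Nogueira \cite{vence} samples exactly from a tilt of a \emph{known} Gaussian by querying an unknown weight function. That paper also uses a complex zero of a normalizing constant, to prove a lower bound for deterministic budgets. In our problem the Gaussian is unknown and the budget is fixed.

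\medskip\noindent
\textbf{Ensemble Kalman Updates.} Ensemble Kalman methods also convert prior samples into posterior samples by linear combinations. They are exact for Gaussian priors in the mean-field limit (see \cite{jorgensen}), and their errors for finite ensembles are bounded in \cite{alghattas}. Steps 2--3 of Algorithm~\ref{alg} use the perturbed observations of \cite{burgers} together with standard Gaussian regression. The difficulty lies in the direction of $y^*$, because for $y^*\neq0$ there need not be any unit-norm combination of the simulated observations that equals $y^*$. We know of no earlier update that is exact for general $y^*$ at a fixed ensemble size.

\medskip\noindent
\textbf{Comparison of Experiments.} An exact sampler is a Blackwell randomization of one experiment into another \cite{torgersen}. Our Lemma~\ref{lem:criterion} is a case of the classical convolution criterion for exponential families \cite{ehm,torgersen}, and we claim no novelty for it. Conditioning on a sufficient statistic and rotating a Gaussian sample are also the main tools of data thinning \cite{thinning,decomposing}. For finite parameter sets, dominance in large samples is governed by R\'enyi divergences and their multivariate versions \cite{mu,farooq}. Remark~\ref{rmk:renyi} shows that those conditions do not suffice here. Our use of a modulus inequality at a saddle point follows work on the positivity of coefficients of high powers \cite{deangelis,bergweiler}. What we need in addition is uniformity over the whole matrix cone and, for Theorem~\ref{thm:linear}, control within a bounded distance of the critical exponent.

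\section{Problem setup and notation}

Let $\Sym$ be the space of real symmetric $d\times d$ matrices, and let $\Sym_{++}$ be the cone of positive definite matrices. The prior is $\pi_K=\N(0,K^{-1})$ for an unknown $K\in\Sym_{++}$. The following assumption is in force throughout.

\begin{assumption}\label{asmp}
The likelihood $\ell:\R^d\to[0,\infty)$ is measurable, bounded, and not zero almost everywhere.
\end{assumption}

The posterior is
\[
f(\pi_K)(dx)=\frac{\ell(x)e^{-x^\top Kx/2}}{J(K)}\,dx,\qquad J(K)=\int\ell(x)e^{-x^\top Kx/2}\,dx .
\]
The same integral defines $J$ as a holomorphic function on the tube $\mathcal T=\Sym_{++}+i\Sym$.

\subsection{Limits of selecting a training point}

If $\hat X$ is always one of the training points, then $\mathbb P(\hat X\in A)\le n\pi_K(A)$. Take $\ell(x)=\exp(-\|y^*-Hx\|^2/2)$ with $H\ne0$, and let $K=\epsilon I$ and $A=\{\|Hx\|\le\epsilon^{-1/4}\}$. As $\epsilon\to0$, we have $\pi_K(A)\to0$ and $f(\pi_K)(A)\to1$. Every selection rule therefore has worst-case total variation bias $1$, however large $n$ is. An exact sampler for this likelihood has to generate new points.

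\subsection{Objective and notation}

An \emph{exact $(n,M)$-sampler} for $\ell$ is a Markov kernel $\kappa$ from $(\R^d)^n$ to $(\R^d)^M$ such that
\begin{equation}\label{eq:exact}
\int\kappa(x^n,\cdot)\,\pi_K^{\otimes n}(dx^n)=f(\pi_K)^{\otimes M}\qquad\text{for every }K\in\Sym_{++}.
\end{equation}
Thus $N^*(\ell,M)$ is the least $n$ for which such a kernel exists, and it is $\infty$ if there is none. For $M=1$, \eqref{eq:exact} is exact imitation in the sense of \cite{cui}, restricted to our class of priors.

\medskip\noindent\textbf{Notation.} We write $\langle A,B\rangle=\tr(AB)$ and $\bar d=d(d+1)/2$. The norm $\|\cdot\|$ is Euclidean or Frobenius. Constants in $\mathcal O$ and $\lesssim$ are absolute unless a subscript shows their dependence. A function $F$ on $(0,\infty)$ is \emph{completely monotone} if $(-1)^jF^{(j)}\ge0$ for all $j\ge0$. By Bernstein's theorem, this holds exactly when $F$ is the Laplace transform of a positive measure on $[0,\infty)$ \cite[XIII.4]{feller}.

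\section{Main result}

\subsection{Exact imitation under a general likelihood}

Define
\begin{equation}\label{eq:Gamma}
\Gamma(\ell)=\sup_{K\in\Sym_{++},\ \Omega\in\Sym\setminus\{0\}}
\frac{\log\big|\E_{f(\pi_K)}e^{-iX^\top\Omega X/2}\big|}{\log\big|\E_{\pi_K}e^{-iX^\top\Omega X/2}\big|}
=\sup_{K,\,\Omega\neq0}\frac{\log\{J(K)/|J(K+i\Omega)|\}}{\frac12\log\{|\det(K+i\Omega)|/\det K\}} .
\end{equation}
In particular, $\Gamma(\ell)=\infty$ if $J$ has a zero in $\mathcal T$.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{asmp}, let $M\ge1$ and $\Gamma=\Gamma(\ell)$. Then $N^*(\ell,M)<\infty$ if and only if $\Gamma<\infty$. In that case,
\[
M\Gamma\le N^*(\ell,M)\le M\Gamma+\mathcal O_d\big((M\Gamma+2)^{2/3}\log(M\Gamma+2)\big).
\]
\end{theorem}

Removing the bias does not change the order of the variance.

\begin{corollary}\label{cor:variance}
Suppose $\Gamma(\ell)<\infty$, and let $n\ge N=N^*(\ell,1)$. There is a probability measure $\widetilde P_D$, computed from $D$, such that for all $K$ and all measurable $A$,
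\[
\E_D\{\widetilde P_D(A)\}=f(\pi_K)(A),\qquad \Var_D\{\widetilde P_D(A)\}\le\frac{N}{4n}.
\]
\end{corollary}

\begin{proof}
Average an exact $(N,1)$-sampler over all ordered $N$-tuples of distinct indices. Then $\widetilde P_D(A)$ is a U-statistic of order $N$ with kernel in $[0,1]$. The variance of such a statistic is at most $N/n$ times the variance of its kernel \cite{hoeffding}.
\end{proof}

\begin{remark}
The Bernoulli example of \cite{cui} can also be read as a complex zero. Choose $q$ so that the posterior is a fair coin. Its characteristic function vanishes at the frequency $\omega$ with $e^{i\omega}=-1$. The characteristic function of the prior does not, unless the likelihood is constant. So the analogue of \eqref{eq:Gamma} is infinite.
\end{remark}

\begin{remark}
Evaluated on a fixed set, both sides of \eqref{eq:exact} are real analytic in $K$. A sampler that is exact on a nonempty open set of precision matrices is therefore exact on all of $\Sym_{++}$. Our lower bounds thus remain valid when $K$ is known to any positive accuracy.
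\end{remark}

\begin{proof}[\textbf{Sketch proof for Theorem \ref{thm:general}}]
An exact sampler exists if and only if
\begin{equation}\label{eq:F}
F(K)=(\det K)^{-n/2}J(K)^{-M}
\end{equation}
is the Laplace transform of a positive measure. This forces $|F(K+i\Omega)|\le F(K)$, which is the inequality $n\ge M\Gamma$. For the converse we evaluate the inverse transform on a contour through its saddle point. The modulus inequality itself bounds all higher derivatives of $\log F$ after whitening, uniformly in $K$. The surplus factor $(\det K)^{-(n-M\Gamma)/2}$ then makes the saddle point dominate. Appendix~\ref{app:general} gives the full proof.
\end{proof}

\subsection{Exact imitation under noisy linear measurements}

For $r\ge0$, define
\begin{equation}\label{eq:gamma}
\gamma(r)=\sup_{0<p<1,\ w>0}\ \frac{1}{\log(1+w)}\left\{\log(1+p^2w)+\frac{2r(1-p)p^2w}{1+p^2w}\right\}.
\end{equation}
Bounding the two terms separately gives $\max\{1,\gamma_\infty r\}\le\gamma(r)\le1+\gamma_\infty r$, where
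\[
\gamma_\infty=\sup_{0<p<1,\ w>0}\frac{2(1-p)p^2w}{(1+p^2w)\log(1+w)}\qquad(\text{numerically, }\gamma_\infty\approx0.311).
\]

\begin{theorem}\label{thm:linear}
Let $\ell(x)=\exp(-\|y^*-Hx\|^2/2)$, where $H\in\R^{m\times d}$ has rank $m\ge1$. Let $r=\|y^*\|^2$ and $M\ge1$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that
\[
m-1+M\gamma(r)\le N^*(\ell,M)\le m+M\gamma(r)+C.
\]
In particular, $\Gamma(\ell)=\gamma(r)$.
\item[(b)] If $r\le1$, then $\gamma(r)=1$ and $N^*(\ell,M)\le m+M$, with equality when $m<d$.
\item[(c)] If $r>1$, then $N^*(\ell,M)\le m-1+\lceil Mre^{1/r-1}\rceil$, and
\[
\gamma(r)>\frac{(2r+1)^3}{27r^2}>1.
\]
\end{enumerate}
Algorithm~\ref{alg} is exact whenever $n$ is at least one of these upper bounds.
\end{theorem}

\begin{remark}
Any known nonsingular noise covariance reduces to this case by whitening, so $r$ is measured in units of the noise. If $y^*$ is drawn from the model, then $\E r=m+\tr(HK^{-1}H^\top)$. At bounded signal-to-noise ratio, $\mathcal O(m)$ training samples therefore give one exact sample for a typical observation, even when $d$ is far larger than $n$.
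\end{remark}

\begin{remark}\label{rmk:renyi}
Let $d=m=H=1$ and $r>1$. The largest ratio of posterior to prior Fisher information about $K$ is
\[
\sup_{0<p<1}p^2\{1+2r(1-p)\}=\frac{(2r+1)^3}{27r^2},\qquad\text{where }p=\frac{K}{1+K}.
\]
Once $n/M$ exceeds this value, $\log F$ is convex. The multivariate R\'enyi divergences of an exponential family are multiples of Jensen gaps of its log-partition function. Hence they are all at least as large for the $n$ inputs as for the $M$ outputs. By part (c), there is an interval of ratios $n/M$ on which all these inequalities hold and yet exact sampling fails for every $M$.
\end{remark}

\begin{proof}[\textbf{Sketch proof for Theorem \ref{thm:linear}}]
After an orthogonal map, $m-1$ of the observed values are zero. Each of them can be imposed by a projection that costs one sample. A diffuse regression argument shows that this cost cannot be avoided. The remaining scalar problem asks when
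\[
\tau^{-n/2}(1+\tau)^{M/2}\exp\left\{-\frac{Mr}{2(1+\tau)}\right\}
\]
is completely monotone. At $n=M\gamma(r)$, the inversion integrand may have a second peak as high as the one at the saddle point. We show that this peak cannot be much wider than the first, uniformly in all parameters. A bounded number of extra samples then suppresses it. Appendix~\ref{app:linear} gives the full proof.
\end{proof}

\section{Examples}

The proofs for this section are in Appendix~\ref{app:examples}.

\medskip\noindent
\textbf{Monotone likelihood case.} For a large class of non-Gaussian likelihoods, conditioning costs at most one sample.

\begin{proposition}\label{prop:monotone}
Let $\ell(x)=\ell_0(h^\top x)$ with $h\ne0$. Suppose that $\ell_0(u)+\ell_0(-u)$ is nonincreasing on $(0,\infty)$. Then $N^*(\ell,M)\le M+1$. If $d=1$, then $N^*(\ell,M)\le M$.
\end{proposition}

This covers truncation of $h^\top X$ to any interval around $0$. For instance, a single sample of $\N(0,\sigma^2)$ with unknown $\sigma$ can be turned into an exact sample of the same law conditioned on $[-1,1]$.

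\medskip\noindent
\textbf{Smooth likelihood case.} Smoothness and two-sided bounds are not enough for exact imitation.

\begin{proposition}\label{prop:fail}
Let $d=1$. There is $\beta>0$ such that $\ell(x)=1+\beta x^6e^{-x^2/2}$ has $N^*(\ell,1)=\infty$.
\end{proposition}

\noindent
\textbf{Unknown mean case.} A known mean can be subtracted from the data. An unknown mean changes the answer.

\begin{proposition}\label{prop:mean}
Suppose that, for some $n$, one kernel maps $\pi^{\otimes n}$ to $f(\pi)$ for every nondegenerate Gaussian $\pi$ with arbitrary mean. Then $\ell$ is constant almost everywhere.
\end{proposition}

\section{Conclusion}

The nonlinearity of Bayes' rule does not by itself force a conditional sampler to be biased. For centered Gaussian priors with unknown covariance, the marginal likelihood at complex parameters decides whether zero bias is possible and what it costs. For noisy linear measurements the cost is $m+M\gamma(\|y^*\|^2)$ up to an absolute constant, which we have not tried to optimize. We do not know whether the remainder in Theorem~\ref{thm:general} stays bounded as $M\to\infty$ for every likelihood with $\Gamma(\ell)<\infty$.

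\appendix

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Throughout this section, $F$ is given by \eqref{eq:F}, and
\[
S=\tfrac12\sum_{i=1}^nX_iX_i^\top,\qquad \hat S=\tfrac12\sum_{j=1}^M\hat X_j\hat X_j^\top .
\]

\begin{lemma}\label{lem:criterion}
An exact $(n,M)$-sampler exists if and only if there is a positive measure $\lambda$ on $\Sym$ such that $F(K)=\int e^{-\langle K,R\rangle}\lambda(dR)$ for all $K\in\Sym_{++}$. If $\lambda$ is supported on positive semidefinite matrices, the sampler can be chosen with $\hat S\preceq S$. If $\lambda$ has a density, the sampler can be chosen to draw its output from the density proportional to $\lambda(S-\hat S)\prod_j\ell(\hat x_j)$.
\end{lemma}

\begin{proof}
Suppose an exact sampler exists. The likelihood ratios of $K$ against $I$, for the input and for the output, are
\[
L_K=(\det K)^{n/2}e^{-\langle K-I,S\rangle},\qquad
\hat L_K=\{J(I)/J(K)\}^Me^{-\langle K-I,\hat S\rangle}.
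\]
Exactness gives $\E_I(L_K\varphi)=\E_I(\hat L_K\varphi)$ for every nonnegative function $\varphi$ of the output. Taking $\varphi=1/\hat L_K$ yields
\begin{equation}\label{eq:LR}
\E_I(L_K/\hat L_K)=1 .
\end{equation}
This says that $\E_Ie^{-\langle K-I,S-\hat S\rangle}=F(K)/F(I)$. So we may take
\[
\lambda(dR)=F(I)\,e^{\tr R}\,\mathbb P_I(S-\hat S\in dR).
\]

Conversely, given $\lambda$, put $S'=\hat S+R$ and define
\[
\mathbb Q_K(d\hat x,dR)=(\det K)^{n/2}e^{-\langle K,S'\rangle}\prod_{j=1}^M\ell(\hat x_j)\,d\hat x\,\lambda(dR).
\]
This is a probability measure, and its first marginal is $f(\pi_K)^{\otimes M}$. For $B$ near $0$,
\[
\E_{\mathbb Q_K}e^{-\langle B,S'\rangle}=\{\det K/\det(K+B)\}^{n/2},
\]
so $S'$ has the same law as $S$ under $\pi_K^{\otimes n}$. Since $d\mathbb Q_K/d\mathbb Q_I$ is a function of $S'$, the conditional law of $\hat x$ given $S'$ does not depend on $K$. Evaluating this conditional law at $S'=S$ gives an exact sampler with the stated properties.
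\end{proof}

Suppose for now that $\Gamma=\Gamma(\ell)<\infty$. Then $J$ and $\det$ have no zeros on the convex set $\mathcal T$, so they have holomorphic logarithms that are real on $\Sym_{++}$. Put
\[
\phi=-\tfrac\Gamma2\log\det-\log J,\qquad \Delta=n-M\Gamma,\qquad\text{so that}\qquad \log F=M\phi-\tfrac\Delta2\log\det .
\]
The definition of $\Gamma$ gives
\begin{equation}\label{eq:ridge}
\Re\phi(K+i\Omega)\le\phi(K).
\end{equation}
Expanding \eqref{eq:ridge} to second order in $\Omega$ shows that $\phi$ is convex on $\Sym_{++}$. For $V\in\Sym$, let
\[
\Theta_K(V)=\log F(K+iK^{1/2}VK^{1/2})-\log F(K)-i\langle\nabla\log F(K),K^{1/2}VK^{1/2}\rangle .
\]
For $\Delta\ge0$, \eqref{eq:ridge} implies
\begin{equation}\label{eq:decay}
|e^{\Theta_K(V)}|\le\det(I+V^2)^{-\Delta/4}\le(1+\|V\|^2)^{-\Delta/4}.
\end{equation}
Also $\Theta_K(-V)=\overline{\Theta_K(V)}$, so the integrals below are real.

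\begin{lemma}\label{lem:saddle}
Suppose that $\Gamma<\infty$, that $\Delta\ge4\bar d$, and that $\int_\Sym e^{\Theta_K(V)}dV>0$ for every $K\in\Sym_{++}$. Then $F$ is the Laplace transform of a nonnegative function on $\Sym$.
\end{lemma}

\begin{proof}
For $R\in\Sym$, define
\[
\lambda(R)=(2\pi)^{-\bar d}\int_\Sym e^{\langle K+i\Omega,R\rangle}F(K+i\Omega)\,d\Omega .
\]
By \eqref{eq:decay}, the integrand is at most a constant times $(1+\|\Omega\|^2)^{-\bar d}$, locally uniformly in $K$ and $R$. Hence $\lambda$ is continuous, and by Cauchy's theorem it does not depend on $K$.

Let $G_R(K)=\langle K,R\rangle+\log F(K)$. The substitution $\Omega=K^{1/2}VK^{1/2}$ has Jacobian $(\det K)^{(d+1)/2}$ and shows that
\begin{equation}\label{eq:crude}
|\lambda(R)|\lesssim_d e^{G_R(K)}(\det K)^{(d+1)/2}\qquad\text{for all }K\in\Sym_{++}.
\end{equation}
If $G_R$ attains its minimum at $K$, then $R=-\nabla\log F(K)$. The same substitution then writes $\lambda(R)$ as a positive multiple of $\int e^{\Theta_K}$, so $\lambda(R)>0$.

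Now fix any $R$. If $G_{R+\epsilon I}$ attains its minimum for every $\epsilon>0$, then $\lambda(R)\ge0$ by continuity. Otherwise, choose $\epsilon>0$ for which it does not. The function $G_{R+\epsilon I}$ is convex. It tends to $+\infty$ at each boundary point of $\Sym_{++}$, because $\phi$ lies above an affine function and $\Delta>0$. The set $\{G_{R+\epsilon I}\le G_{R+\epsilon I}(I)\}$ is therefore closed and convex. It is unbounded, since the minimum is not attained. So it contains a ray $\{I+tB:t\ge0\}$ with $B\succeq0$ and $B\ne0$. Along this ray,
\[
G_R(I+tB)\le G_R(I)-\epsilon t\tr B .
\]
Letting $t\to\infty$ in \eqref{eq:crude} gives $\lambda(R)=0$. Thus $\lambda\ge0$ everywhere.

If a continuous integrable function has a nonnegative Fourier transform, then that transform is integrable and the inversion formula holds \cite[Chapter~I, Corollary~1.26]{stein}. Applied to $\Omega\mapsto F(K+i\Omega)$, this gives $\int e^{-\langle K,R\rangle}\lambda(R)\,dR=F(K)$.
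\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Lower bound.} Suppose an exact sampler exists. Let $\mathcal L$ be the Laplace transform of the measure in Lemma~\ref{lem:criterion}. The identity $\mathcal L\,J^M=\det^{-n/2}$ extends holomorphically from $\Sym_{++}$ to $\mathcal T$. Since $|\mathcal L(K+i\Omega)|\le\mathcal L(K)$, we obtain
\[
\left|\frac{J(K+i\Omega)}{J(K)}\right|^M\ge\left|\frac{\det(K+i\Omega)}{\det K}\right|^{-n/2}.
\]
Hence $M\Gamma\le n$.

\emph{Upper bound.} Assume $\Gamma<\infty$. It suffices to verify the hypothesis of Lemma~\ref{lem:saddle} whenever $n\ge2$ and $\Delta\ge C_dn^{2/3}\log n$, for a large constant $C_d$. Since $n\ge\Delta$, we may assume $n\ge16$ and $\Delta\ge8\bar d$.

Fix $K$. For complex symmetric $W$ with $I+W\in\mathcal T$, put
\[
\psi(W)=\phi(K+K^{1/2}WK^{1/2})-\phi(K)-\langle\nabla\phi(K),K^{1/2}WK^{1/2}\rangle .
\]
Let $U,V\in\Sym$ with $\|U\|\le1/2$. Using \eqref{eq:ridge}, and then the convexity of $\log J$,
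\[
\Re\psi(U+iV)\le\psi(U)\le\tfrac\Gamma2\{\tr U-\log\det(I+U)\}\le\tfrac\Gamma2\|U\|^2\le\tfrac\Gamma8 .
\]
For a unit vector $V\in\Sym$, the function $\zeta\mapsto\psi(\zeta V)$ thus vanishes at $0$ and has real part at most $\Gamma/8$ on $|\zeta|\le1/2$. By Carath\'eodory's inequality, its $j$-th Taylor coefficient has modulus at most $2(\Gamma/8)2^j$. Its linear coefficient is zero and its quadratic coefficient is nonnegative. Summing the series, for any $V\in\Sym$ with $\|V\|\le1/4$,
\[
|\psi(iV)+q(V)|\le4\Gamma\|V\|^3,
\]
where $q$ is a quadratic form with $0\le q(V)\le\Gamma\|V\|^2$.

We have $\Theta_K(V)=M\psi(iV)-\frac\Delta2\{\log\det(I+iV)-i\tr V\}$. Therefore, for $\|V\|\le1/4$,
\[
|\Theta_K(V)+\tilde q(V)|\le4n\|V\|^3,\qquad 0\le\tilde q(V):=Mq(V)+\tfrac\Delta4\|V\|^2\le n\|V\|^2 .
\]
Let $\delta=(4n)^{-1/3}$, so that $n^{-1/2}\le\delta\le1/4$. On $\|V\|\le\delta$ we have $\Re e^{\Theta_K}\ge e^{-1}\cos(1)\,e^{-\tilde q}>0$. Keeping only the ball $\|V\|\le n^{-1/2}$ gives
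\[
\int_{\|V\|\le\delta}e^{\Theta_K(V)}dV\gtrsim_d n^{-\bar d/2}.
\]
On the other hand, \eqref{eq:decay} gives
\[
\int_{\|V\|>\delta}|e^{\Theta_K(V)}|\,dV\le(1+\delta^2)^{\bar d-\Delta/4}\int_\Sym(1+\|V\|^2)^{-\bar d}dV\lesssim_d e^{-\Delta\delta^2/16}.
\]
For $C_d$ large, the second integral is smaller than the first, for every $K$. Lemmas~\ref{lem:saddle} and~\ref{lem:criterion} complete the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

\subsection{Reduction to one dimension}

\begin{lemma}\label{lem:lift}
Let $\ell(x)=\ell_0(h^\top x)$ with $h\neq0$, and let $n\ge M+1$. Suppose the function \eqref{eq:F} for the scalar likelihood $\ell_0$ is completely monotone. Then $\ell$ has an exact $(n,M)$-sampler.
\end{lemma}

\begin{proof}
Under $\pi_K$, write $X=U\beta+R$, where $U=h^\top X$, $\beta$ is a fixed vector, and $R$ is a centered Gaussian vector independent of $U$. The posterior is obtained by replacing the law of $U$ by its scalar posterior and leaving $R$ unchanged. The data matrix is $\mathbf X=u\beta^\top+\mathbf R$, where $u=\mathbf Xh$.

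By Lemma~\ref{lem:criterion}, we can use $u$ to generate $\hat u\in\R^M$ with i.i.d.\ scalar posterior entries and $\|\hat u\|\le\|u\|$. Take the reflection of $\R^n$ that maps $u$ to
\[
\big(\hat u,\ (\|u\|^2-\|\hat u\|^2)^{1/2},\ 0,\dots,0\big),
\]
or the identity if these two vectors agree. Let $O$ consist of its first $M$ rows. Then $O\mathbf X=\hat u\beta^\top+O\mathbf R$. Given $(u,\hat u)$, the rows of $O\mathbf R$ are i.i.d.\ copies of $R$, because $OO^\top=I_M$. Hence the rows of $O\mathbf X$ are i.i.d.\ from the posterior.
\end{proof}

\begin{lemma}\label{lem:lower}
Write $x=(x_0,x',x'')\in\R\times\R^k\times\R^{d-k-1}$. Let $\ell(x)=\ell_0(x_0)\exp(-\|y'-x'\|^2/2)$, where $y'\in\R^k$ and $\ell_0$ is bounded, continuous and positive. Then $N^*(\ell,M)\ge k+N^*(\ell_0,M)$.
\end{lemma}

\begin{proof}
Suppose $\ell$ has an exact $(n,M)$-sampler, and put $n'=\max\{n-k,0\}$. Let $P_\sigma=\N(0,\sigma^2I_{n'})$. Let $Q_\sigma$ be the law of $M$ i.i.d.\ samples from the posterior of $\N(0,\sigma^2)$ under $\ell_0$. We will construct a kernel that maps $P_\sigma$ to $Q_\sigma$ for all $\sigma>0$. Since $Q_\sigma$ depends on $\sigma$, this forces $n'\ge1$, and so $n-k\ge N^*(\ell_0,M)$.

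Fix $\sigma$ and let $L$ be large. Draw $\beta\sim\N(0,LI_k)$. Given $\beta$, take as prior the law of $(\beta^\top g+\sigma\varepsilon,\,Lg,\,g'')$, where $(\varepsilon,g,g'')$ is standard Gaussian. In matrix form the data are
\begin{equation}\label{eq:truedata}
(G\beta+\sigma\boldsymbol\varepsilon,\ LG,\ G''),\qquad G\in\R^{n\times k}.
\end{equation}
Given $\beta$, the $x_0$-coordinates of the outputs are i.i.d., with law proportional to $\ell_0$ times
\[
\N\left(\frac{L\beta^\top y'}{1+L^2},\ \sigma^2+\frac{\|\beta\|^2}{1+L^2}\right).
\]
As $L\to\infty$, this mean tends to $0$ and this variance tends to $\sigma^2$, in probability. So the joint law of these coordinates converges weakly to $Q_\sigma$.

Given $z\sim P_\sigma$, we can simulate $\beta,G,G''$ without knowing $\sigma$ and form
\begin{equation}\label{eq:simdata}
(G\beta+E_Gz,\ LG,\ G'').
\end{equation}
Here the columns of $E_G$ are an orthonormal basis of the orthogonal complement of the column space of $G$.

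Condition on $G$, and let $\Pi$ be the projection onto that column space. In both \eqref{eq:truedata} and \eqref{eq:simdata}, the projections of the first column by $\Pi$ and by $I-\Pi$ are independent. The second projection has the same law in the two cases. The first has law $\N(0,LGG^\top+\sigma^2\Pi)$ in one case and $\N(0,LGG^\top)$ in the other. Dividing by $\sqrt L$ shows that the total variation distance between these laws tends to $0$. By dominated convergence, so does the distance between the laws of \eqref{eq:truedata} and \eqref{eq:simdata}. Feeding \eqref{eq:simdata} to the sampler therefore defines kernels $\kappa_L$, free of $\sigma$, such that $P_\sigma\kappa_L\to Q_\sigma$ weakly for every $\sigma$.

Along integers $L\to\infty$, the joint laws $P_1\otimes\kappa_L$ are tight. A subsequence converges weakly to a law with first marginal $P_1$, which we write as $P_1\otimes\kappa$. The density $dP_\sigma/dP_1$ can be approximated in $L^1(P_1)$ by bounded continuous functions, and all these joint laws have first marginal $P_1$. Hence $P_\sigma\kappa_L\to P_\sigma\kappa$ weakly along the same subsequence, for every $\sigma$. Thus $P_\sigma\kappa=Q_\sigma$.
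\end{proof}

\subsection{The scalar problem}

Let $d=1$ and $\ell_0(u)=\exp\{-(\sqrt r-u)^2/2\}$, and write $\tau$ for $K$. Then $J(\tau)$ is proportional to $(1+\tau)^{-1/2}e^{r/(2+2\tau)}$. Up to a positive constant,
\begin{equation}\label{eq:Fscalar}
F(\tau)=\tau^{-n/2}(1+\tau)^be^{-c/(1+\tau)},\qquad b=\frac M2,\quad c=\frac{Mr}2 .
\end{equation}
Put $p=\tau/(1+\tau)$ and $s=1-p$. For $z=\tau(1+iv)$ we have $1+z=(1+\tau)(1+ipv)$. Substituting this in \eqref{eq:Gamma}, with $w=v^2$, gives
\begin{equation}\label{eq:Gammascalar}
\Gamma(\ell_0)=\gamma(r).
\end{equation}

The next lemma limits the width of a second peak.

\begin{lemma}\label{lem:width}
Let $Q(w)=\sigma^2+Q_1w+Q_2w^2$ with $\sigma>0$ and $Q_2>0$. Let $\rho$ be positive, smooth and decreasing on $[0,\infty)$. Suppose that $E(w)=\int_0^w\rho Q\ge0$ for all $w\ge0$. Then there is $w_0\ge0$ such that
\[
E(w)\ge\frac{\sigma^2}{32}\,\rho(2w)\min\left\{w,\frac{(w-w_0)^2}{w}\right\}\qquad\text{for all }w>0.
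\]
\end{lemma}

\begin{proof}
First suppose that $Q_1\ge0$ or $Q_1^2\le\frac92\sigma^2Q_2$. Then
\[
\int_0^wQ=w\left(\sigma^2+\frac{Q_1w}2+\frac{Q_2w^2}3\right)\ge\frac5{32}\sigma^2w .
\]
Integration by parts gives $\int_0^wQ=E(w)/\rho(w)-\int_0^wE\,d(1/\rho)\le E(w)/\rho(w)$. The claim follows with $w_0=0$.

Otherwise $Q(t)=\sigma^2(1-t/w_1)(1-t/w_2)$ with $0<2w_1<w_2$, and we take $w_0=w_2$. Since $E(w_2)\ge0$, for $w\ge w_1$ the value $E(w)$ is at least the integral of $\rho|Q|$ between $w$ and $w_2$. There are four cases.
\begin{itemize}
\item If $w\le w_1$, then $Q(t)\ge\sigma^2(1-t/w)^2$ on $[0,w]$. So $E(w)\ge\sigma^2\rho(w)w/3$.
\item If $w_1<w\le w_2/2$, then $|Q(t)|\ge\sigma^2(t/w-1)(1-t/(2w))$ on $[w,2w]$. So $E(w)\ge\sigma^2\rho(2w)w/12$.
\item If $w_2/2<w\le w_2$, then $|Q(t)|\ge\frac12\sigma^2(1-t/w_2)$ on $[(w+w_2)/2,w_2]$. So $E(w)\ge\sigma^2\rho(2w)(w_2-w)^2/(32w)$.
\item If $w>w_2$, then $Q(t)\ge\sigma^2(t/w_2-1)$ on $[w_2,w]$. So $E(w)\ge\sigma^2\rho(w)(w-w_2)^2/(2w)$.\qedhere
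\end{itemize}
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $F$ be as in \eqref{eq:Fscalar}.
\begin{enumerate}
\item[(i)] $F$ is completely monotone if $r\le1$ and $n\ge M$, or if $r>1$ and $n\ge Mre^{1/r-1}$.
\item[(ii)] If $r>1$, then $\gamma(r)>(2r+1)^3/(27r^2)>1$.
\item[(iii)] There is an absolute constant $\Delta_0$ such that $F$ is completely monotone if $r>1$ and $n\ge M\gamma(r)+\Delta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (i).} We have
\[
-(\log F)'(\tau)=\frac12\int_0^\infty e^{-\tau t}\{n-M(1+rt)e^{-t}\}\,dt .
\]
The maximum of $(1+rt)e^{-t}$ over $t\ge0$ is $1$ for $r\le1$ and $re^{1/r-1}$ for $r>1$. So $-(\log F)'$ is completely monotone. Applying Leibniz's rule inductively to $-F'=-(\log F)'\,F$ shows that $F$ is completely monotone.

\medskip\noindent
\emph{Part (ii).} Let $r>1$. For a real number $a$, define
\[
E_a(w)=\frac a2\log(1+w)-\frac b2\log(1+p^2w)-\frac{csp^2w}{1+p^2w}.
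\]
By \eqref{eq:gamma}, the number $a_*=b\gamma(r)$ is the least $a$ such that $E_a(w)\ge0$ for all $p$ and $w$. Differentiation gives $E_a'=\rho Q_a$, where
\begin{align*}
\rho(w)&=\frac1{2(1+w)(1+p^2w)^2},\\
Q_a(w)&=a(1+p^2w)^2-bp^2(1+w)(1+p^2w)-2csp^2(1+w).
\end{align*}
The quadratic $Q_a$ has leading coefficient $(a-b)p^4$. Its constant term is
\[
T_a(s)=a-(1-s)^2(b+2cs).
\]
Set $s_0=(r-1)/(3r)\in(0,1/3)$, so that $b=c(1-3s_0)$, and set
\[
a_0=c(1-s_0)^3=b+cs_0^2(3-s_0)=b\,\frac{(2r+1)^3}{27r^2}.
\]
In particular $a_0>b$. Expanding, we find
\begin{align}
T_a(s)&=(a-b)-6cs_0s+3c(1+s_0)s^2-2cs^3\label{eq:Tmono}\\
&=(a-a_0)+c(s-s_0)^2(3-s_0-2s).\label{eq:Tsquare}
\end{align}

Now take $a=a_0$ and $s=s_0$, so that $p\ge2/3$. Then
\[
Q_{a_0}(w)=-cs_0^2p^3w\{1-(3-s_0)pw\}\le-cs_0^2p^3\,w(1-3w).
\]
On $[0,1/3]$ we have $\rho\ge27/128$, and $\int_0^{1/3}w(1-3w)\,dw=1/54$. Hence $E_{a_0}(1/3)\le-cs_0^2/864$. On the other hand,
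\[
0\le E_{a_*}(1/3)=E_{a_0}(1/3)+\tfrac12(a_*-a_0)\log(4/3).
\]
Since $\log(4/3)\le1/3$, we conclude that
\begin{equation}\label{eq:gap}
a_*-a_0\ge cs_0^2/144>0 .
\end{equation}
This proves (ii).

\medskip\noindent
\emph{Part (iii).} Let $\Delta=n-M\gamma(r)\ge12$ and fix $\tau>0$. Write $E=E_{a_*}$, $T=T_{a_*}$ and $\Theta=\Theta_\tau$. Put
\[
\sigma^2=T(s),\qquad B=\sigma^2+\Delta/2 .
\]
We show that $\int_\R e^{\Theta}>0$ once $\Delta$ exceeds an absolute constant.

By \eqref{eq:Tsquare}, $\sigma^2\ge(a_*-a_0)+\frac23c(s-s_0)^2>0$. Together with \eqref{eq:gap}, this shows that each of $cs_0^2$, $cs^2$ and $a_*-b$ is $\mathcal O(\sigma^2)$. Hence, for $a=a_*$, each of the four terms in \eqref{eq:Tmono} is $\mathcal O(\sigma^2)$ in absolute value.

From \eqref{eq:Fscalar}, $z^2(\log F)''(z)=\Delta/2+T(1/(1+z))$. Thus $\Theta(0)=\Theta'(0)=0$ and
\[
\Theta''(v)=-\frac{\Delta/2+T\big(s/(1+ipv)\big)}{(1+iv)^2}.
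\]
For $0\le j\le3$ and real $v$, we have $|(1+ipv)^{-j}(1+iv)^{-2}-1|\le5|v|$. Applying this to each term gives $|\Theta''(v)+B|\lesssim B|v|$. So there is an absolute constant $C_1$ with
\[
|\Theta(v)+Bv^2/2|\le C_1B|v|^3 .
\]
Let $\delta=1/(4C_1)$. For $|v|\le\delta$, it follows that $|e^{\Theta(v)}-e^{-Bv^2/2}|\le C_1B|v|^3e^{-Bv^2/4}$. Integrating,
\begin{equation}\label{eq:central}
\int_{|v|\le\delta}e^{\Theta(v)}dv=\sqrt{2\pi/B}+\mathcal O(1/B).
\end{equation}

For the remaining range, note that $|e^{\Theta(v)}|=e^{-E(v^2)}(1+v^2)^{-\Delta/4}$. Lemma~\ref{lem:width} applies to $E$, because $E\ge0$ and $a_*>b$. Put $v_0=\sqrt{w_0}$. Using $\rho(2w)\ge1/\{16(1+w)^3\}$ and $(v^2-v_0^2)^2/v^2\ge(|v|-v_0)^2$, we get
\[
E(v^2)\ge\frac{\sigma^2\min\{v^2,(|v|-v_0)^2\}}{512(1+v^2)^3}.
\]
Since $e^{-E}\le1/(1+E)$, it follows that
\[
\frac{e^{-E(v^2)}}{(1+v^2)^3}\le\min\left\{\frac1{(1+v^2)^3},\ \frac{512}{1+\sigma^2\min\{v^2,(|v|-v_0)^2\}}\right\}.
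\]
The integral of the right side over $\R$ is $\mathcal O\big((1+\sigma^2)^{-1/2}\big)$. As $B\le\Delta(1+\sigma^2)$,
\begin{equation}\label{eq:tail}
\int_{|v|>\delta}|e^{\Theta(v)}|\,dv\lesssim(1+\delta^2)^{3-\Delta/4}\sqrt{\Delta/B}.
\end{equation}
Combining \eqref{eq:central}, \eqref{eq:tail} and $B\ge\Delta/2$, we obtain
\[
\sqrt B\int_\R e^{\Theta(v)}dv=\sqrt{2\pi}+\mathcal O\left(\Delta^{-1/2}+\sqrt\Delta\,(1+\delta^2)^{3-\Delta/4}\right).
\]
This is positive for all $\tau$ once $\Delta$ is at least an absolute constant $\Delta_0$. By Lemma~\ref{lem:saddle}, $F$ is then the Laplace transform of a positive measure on $\R$. Since $n\ge M$, $F$ stays bounded as $\tau\to\infty$, so this measure has no mass on $(-\infty,0)$. Hence $F$ is completely monotone.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
An orthogonal map of the observation space leaves $\ell$ unchanged, so we may assume $y^*=\sqrt r\,e_1$. Let $\ell_0(u)=\exp\{-(\sqrt r-u)^2/2\}$ as above.

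\emph{Upper bounds.} Let $H'$ consist of the last $m-1$ rows of $H$, and let $Y=H'X+\xi$ with $\xi$ standard Gaussian. The residual $X-\E(X|Y)$ is independent of $Y$ and has law $\pi_{K'}$, where $K'=K+H'^\top H'$. Since $\E(X|Y)$ is linear in $Y$, the data satisfy $\mathbf X=\mathbf YW+\mathbf R$. Here $W$ is a fixed matrix, and $\mathbf R$ is independent of $\mathbf Y$ with i.i.d.\ rows from $\pi_{K'}$. Hence the matrix $O_1\mathbf X=O_1\mathbf R$ in Algorithm~\ref{alg} has $n'=n-m+1$ i.i.d.\ rows from $\pi_{K'}$.

The posterior of $\pi_{K'}$ under $\ell_0(h_1^\top x)$ is $f(\pi_K)$. By Lemma~\ref{lem:lift}, an exact sampler therefore exists if $n'\ge M+1$ and the function \eqref{eq:Fscalar}, with $n'$ in place of $n$, is completely monotone. Lemma~\ref{lem:scalar} now gives all three upper bounds.

To identify this sampler with Algorithm~\ref{alg}, put $x=1/(1+\tau)$. The scalar function is
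\[
x^\nu(1-x)^{-n'/2}e^{-cx}=\sum_{j\ge0}c_j(1+\tau)^{-\nu-j},
\]
and the series converges absolutely for $\tau>0$. Termwise inversion shows that the measure in Lemma~\ref{lem:criterion} has density proportional to $e^{-t}g(t)$ on $t>0$. In particular $g\ge0$, and the sampling density in that lemma is the one in Step 5.

\emph{Lower bounds.} An invertible linear change of variables preserves the class of priors, so we may assume $Hx=(x_1,\dots,x_m)$. Apply Lemma~\ref{lem:lower} with $x_0=x_1$ and $k=m-1$. Together with Theorem~\ref{thm:general} and \eqref{eq:Gammascalar}, it gives $N^*(\ell,M)\ge m-1+M\gamma(r)$.

If $m<d$, apply Lemma~\ref{lem:lower} again, now with $x_0=x_{m+1}$, $k=m$ and a constant scalar likelihood. A constant likelihood has $\Gamma=1$, so $N^*(\ell,M)\ge m+M$.

\emph{Remaining claims.} Dividing the bounds in (a) by $M$ and using Theorem~\ref{thm:general} gives $\Gamma(\ell)=\gamma(r)$. For $r\le1$, Lemmas~\ref{lem:scalar}(i) and~\ref{lem:criterion} give $\gamma(r)\le N^*(\ell_0,1)\le1$, and letting $p\to1$ in \eqref{eq:gamma} gives $\gamma(r)\ge1$. The strict inequalities in (c) are Lemma~\ref{lem:scalar}(ii).
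\end{proof}

\section{Proofs of Propositions \ref{prop:monotone}--\ref{prop:mean}}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:monotone}]
There is a finite nonzero measure $\mu$ on $(0,\infty]$ such that $\ell_0(u)+\ell_0(-u)=\mu((u,\infty])$ for almost every $u>0$. For the scalar likelihood $\ell_0$, put $Z(\tau)=\sqrt\tau J(\tau)$. Then
\[
Z(\tau)=\int_{(0,\infty]}\int_0^{t\sqrt\tau}e^{-x^2/2}\,dx\,\mu(dt),\qquad
Z'(\tau)=\frac1{2\sqrt\tau}\int_{(0,\infty)}te^{-t^2\tau/2}\,\mu(dt).
\]
So $Z$ is positive and has a completely monotone derivative. Composing a completely monotone function with such a function preserves complete monotonicity \cite[XIII.4]{feller}. Hence $Z^{-M}$ is completely monotone, and so is $F=\tau^{-(n-M)/2}Z^{-M}$ for every $n\ge M$. Apply Lemma~\ref{lem:criterion} when $d=1$, and Lemma~\ref{lem:lift} in general.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
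Here $J(z)=\sqrt{2\pi}\,z^{-1/2}\{1+15\beta z^{1/2}(1+z)^{-7/2}\}$. Along the ray $\arg z=9\pi/20$, the argument of $1+z$ runs from $0$ to $9\pi/20$. Choose $z$ on this ray with $\arg(1+z)=7\pi/20$. Then $z^{1/2}(1+z)^{-7/2}$ is a negative real number, so $J(z)=0$ for a suitable $\beta>0$. Since $\Re z>0$, we have $\Gamma(\ell)=\infty$, and Theorem~\ref{thm:general} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
The argument for \eqref{eq:LR} applies equally to the priors $\N(\theta,I)$, with reference value $\theta=0$. It gives
\[
\E_0e^{\theta^\top(\sum_iX_i-\hat X)}\cdot\E_0e^{\theta^\top\hat X}=e^{n\|\theta\|^2/2}\qquad\text{for all }\theta\in\R^d.
\]
So $f(\N(0,I))$ is a convolution factor of a Gaussian law. By Cram\'er's theorem \cite[XV.8]{feller}, applied to each linear projection, it is Gaussian. Hence $\log\ell$ agrees almost everywhere with a polynomial of degree at most two, which is bounded above.

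Suppose this polynomial is not constant. After a linear change of variables, $\ell(x)$ is proportional to $\exp\{-\frac12\sum_{j\le m}(y_j-x_j)^2\}$ for some $m\ge1$. Compare two product priors that differ only in their first factors, which are $\N(\theta,1)$ and $\N(\theta,2)$. The total variation distance between their $n$-fold products is less than $1$ and does not depend on $\theta$. The first coordinates of their posteriors have laws
\[
\N\left(\frac{\theta+y_1}2,\frac12\right)\qquad\text{and}\qquad\N\left(\frac{\theta+2y_1}3,\frac23\right).
\]
The distance between these laws tends to $1$ as $\theta\to\infty$. This is a contradiction, because a Markov kernel cannot increase total variation distance.
\end{proof}

\end{document}
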